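# INEXACT CHOICE OF DESIGN POINTS ON A FINITE REGION: SHARP BOUNDS FOR STRONGLY CONVEX CRITERIA

Claude

*Autonomous unpublished manuscript*

The optimal design algorithm of Wu (1978) accepts any new point whose directional derivative is at least a fraction $r_j$ of the best one. The known convergence condition is $\sum r_j^2=\infty$, and for $r_j\equiv r$ the known bound on the number of iterations needed for accuracy $\varepsilon$ is of order $r^{-2}\varepsilon^{-1}$. Both are improved here for a finite design region and a smooth, strongly convex criterion, such as D- or A-optimality. A nonincreasing sequence $\{r_j\}$ guarantees convergence for all such problems if and only if $\sup_j jr_j=\infty$. For each such problem the number of iterations is $O(r^{-1}+\varepsilon^{-1}\log^{q-2}(e/r))$, where $q\ge2$ is the dimension of the set of information matrices, and examples attain this order for every $q$. Without strong convexity, the exponent 2 in the convergence condition can still be lowered on every finite region, provided the gradient is Lipschitz.

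*Key words and phrases.* Optimal design algorithms, vertex direction method, Frank–Wolfe method, weak greedy selection, rates of convergence.

**1. Introduction.** The procedures of Fedorov (1972) and Wynn (1970) for computing an approximate optimal design are versions of the method of Frank and Wolfe (1956). At each iteration they search the design region for the point with the largest directional derivative. Wu (1978) relaxed this requirement, asking only for a fraction $r$ of the largest derivative, and combined it with steps that reweight the current support. His Theorem 1 gives convergence to the optimal value when the gradient of the criterion is continuous on the initial level set. His Theorem 2 allows the fraction to vary, provided the gradient is Lipschitz and $\sum r_j^2=\infty$.

Later quantitative results have the same quadratic dependence on the fraction. Temlyakov (2015, Theorem 3.2), working with dictionaries in a Banach space, bounds the error after $n$ steps by a multiple of $(1+\sum_{j<n}r_j^2)^{-1}$ for objectives with Lipschitz gradient. Locatello, Khanna, Tschannen and Jaggi (2017, Theorem 1) obtain $O(1/(r^2n))$ for a fixed fraction. Rates of order $1/n$ are also known for particular selection rules: exact maximization for D-optimality (Khachiyan, 1996; Zhao and Freund, 2023), an adaptively halved threshold (Braun, Pokutta and Zink, 2019) and cyclic order (Mazumder and Wang, 2023).

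Our purpose is to find the true dependence on $\{r_j\}$ when the design region is finite, as it usually is in computation. Section 2 describes the algorithm. In Section 3 we prove, for a smooth and strongly convex criterion, that at most $C/\varepsilon$ of the selected points can have directional derivative $\varepsilon$ or more, *whatever the selection rule*. The usual descent argument gives $C/\varepsilon^2$. The convergence condition and the iteration bound are derived there. For example, $r_j=(j+1)^{-a}$ gives an error of order $1/n$, up to logarithms, for every $0<a<1$. The earlier bounds give $n^{-(1-2a)}$ for $a<1/2$ and do not give convergence for $a>1/2$. A smaller improvement is then proved without strong convexity. Section 4 contains lower bounds that match the strongly convex results. Section 5 shows that finiteness of the region cannot be dropped.

Unlike the constants of Temlyakov and of Locatello et al., ours depend on the geometry of the design region and are not computed. The gain is in the dependence on $\{r_j\}$ for each fixed problem.

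Let $\mathcal X\subset R^k$ be compact. A design is a probability measure $\xi$ on $\mathcal X$, with information matrix $M(\xi)=\int xx^T\xi(dx)$. Put
$$V=\{xx^T:x\in\mathcal X\},\qquad \mathfrak M=\operatorname{conv}V,\qquad q=\dim\mathfrak M\le k(k+1)/2 .$$
Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}AB$ and its norm $|\cdot|$. We minimize a convex criterion $\Phi$, possibly taking the value $+\infty$, over $\mathfrak M$. Given an initial matrix $M_0\in\mathfrak M$ with $\Phi(M_0)<\infty$, let
$$F=\{M\in\mathfrak M:\Phi(M)\le\Phi(M_0)\}.$$
Two assumptions will be used.

(A) *$F$ is compact, $\Phi$ is differentiable in a neighborhood of $F$, and $\nabla\Phi$ is Lipschitz on $F$ with constant $L$.*

(B) *For some $\mu>0$ and all $M,M'\in F$,*
$$\Phi(M')\ge\Phi(M)+\langle\nabla\Phi(M),M'-M\rangle+\tfrac\mu2|M'-M|^2 .$$

Assumption (A) is that of Wu's Theorem 2. Both hold for $-\log\det M$, for $\operatorname{tr}M^{-b}$ with $b>0$, and for $\operatorname{tr}AM^{-1}$ with $A$ positive definite. In these cases $F$ is a compact set of nonsingular matrices, on which the Hessian is continuous and positive definite.

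Let $M^*$ be a minimizer and $\Phi^*=\Phi(M^*)$. For $M\in F$, define the *gap* of a symmetric matrix $Y$ at $M$ by
$$g(Y,M)=\langle\nabla\Phi(M),M-Y\rangle .$$
In Wu's notation, $g(xx^T,M(\xi))=d(x,\xi)-d^{\#}(\xi)$. The gap is affine in $Y$. Under (A) it is bounded and Lipschitz on $\mathfrak M\times F$. By convexity,
$$\Phi(Y)\ge\Phi(M)-g(Y,M),\qquad Y\in\mathfrak M,\ M\in F. \tag{1.1}$$

**2. The algorithm.** Write
$$M_j=M(\xi_j),\qquad \Delta_j=\Phi(M_j)-\Phi^*,\qquad G_j=\max_{v\in V}g(v,M_j).$$
By (1.1), $G_j\ge\Delta_j$.

ALGORITHM 1. Fix $\varepsilon_0>0$ and numbers $0<r_j\le1$.

*Step 0.* Set $j=0$ and take a finitely supported $\xi_0$ with $\Phi(M_0)<\infty$.

*Step 1.* Propose a design $\zeta_j$ on the support of $\xi_j$. Go to Step 2 if $g(M(\zeta_j),M_j)>\varepsilon_0$, and to Step 3 otherwise.

*Step 2.* Let $\xi_{j+1}$ minimize the criterion on the segment from $\xi_j$ to $\zeta_j$. Increase $j$ by one and return to Step 1.

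*Step 3.* Stop if $G_j=0$. Otherwise take any $y_j\in\mathcal X$ with
$$g_j:=g(y_jy_j^T,M_j)\ge r_jG_j. \tag{2.1}$$
Let $\xi_{j+1}$ minimize the criterion on the segment from $\xi_j$ to the point mass at $y_j$. Increase $j$ by one and return to Step 1.

Wu's Algorithm 1 has $r_j\equiv r$ and obtains $\zeta_j$ by following a projected gradient or Newton-type direction to the boundary of the simplex. The choice $\zeta_j=\xi_j$ gives the vertex direction method of his Theorem 2. A *run* is any sequence of choices that the algorithm permits. A run that stops is at an optimal design, and we extend it as a constant sequence.

The following estimates for one line search are standard.

LEMMA 1. *Assume* (A). *There is a $\kappa>0$ with the following property. Let $M\in F$, $Y\in\mathfrak M$ and $g=g(Y,M)>0$, and let $M'=M+\alpha(Y-M)$ minimize $\Phi$ on the segment from $M$ to $Y$. Then*
$$g(Y,M')=0,\qquad \alpha\ge\kappa g,\qquad \Phi(M)-\Phi(M')\ge\kappa g^2 .$$
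*If* (B) *also holds, then $\Phi(M)-\Phi(M')\ge\frac\mu2|M'-M|^2$.*

PROOF. Choose $K$ larger than $L(\operatorname{diam}\mathfrak M)^2$ and than all gaps on $\mathfrak M\times F$. Let $\psi(a)=\Phi(M+a(Y-M))$. The segment from $M$ to $M'$ lies in $F$, so $\psi'(a)\le-g+Ka$ on $[0,\alpha]$. Either $\alpha=1$ or $\psi'(\alpha)=0$. In both cases $g(Y,M')=0$ and $\alpha\ge g/K$. Hence
$$\psi(\alpha)\le\psi(g/K)\le\psi(0)-g^2/(2K),$$
and we take $\kappa=1/(2K)$. The last claim follows from (B) at $M'$ and $\psi'(\alpha)\le0$. □

In particular, every run is monotone and visits Step 2 at most
$$J=\Delta_0/(\kappa\varepsilon_0^2)$$
times.

**3. Convergence proofs.** In this section $\mathcal X$ is finite. The letter $C$ denotes a positive constant, which may change from line to line and depends only on $\mathcal X$, $\Phi$, $F$ and $\varepsilon_0$. It never depends on $\{r_j\}$ or on the run. Define
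$$W_n=\sup_{0<a\le1}a\,\#\{j<n:r_j\ge a\},\qquad \omega=\max(q-2,0).$$
If $\{r_j\}$ is nonincreasing, then $W_n=\max_{j<n}(j+1)r_j$.

THEOREM 1. *Suppose that $\mathcal X$ is finite and that* (A) *and* (B) *hold. Every run of Algorithm 1 has the following properties.*

(i) *For each $\varepsilon>0$, at most $C/\varepsilon$ visits to Step 3 have $g_j\ge\varepsilon$. The matrices $M_j$ converge.*

(ii) *$\Delta_n\le C/W_n$ for $n\ge1$. Thus $\Phi(M_n)$ decreases to $\Phi^*$ whenever $\sup_nW_n=\infty$.*

(iii) *If $r_j\ge r>0$ for all $j<n$ and $\Delta_n>0$, then*
$$n\le C\left(\frac1r+\frac{\log^{\omega}(e/r)}{\Delta_n}\right).$$

The proof compares the current value of $\Phi$ with the optimal values of the finitely many subregions of $\mathcal X$. Except in narrow bands just above these values, the steps have bounded total length. Inside the bands, steps with small gaps die out geometrically. We need two definitions and three lemmas, all under the hypotheses of the theorem.

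DEFINITION 1. A *path* is a sequence $P_0,\dots,P_t$ in $F$ in which
$$P_{i+1}=(1-\alpha_i)P_i+\alpha_iv_i$$
minimizes $\Phi$ on the segment from $P_i$ to some $v_i\in V$ with $g(v_i,P_i)>0$. Step $i$ is *$\varepsilon$-large* if $g(v_i,P_i)\ge\varepsilon$. The path *uses* the set $S=\{v_0,\dots,v_{t-1}\}$. Its *decrease* is $\delta=\Phi(P_0)-\Phi(P_t)$, and its *rank* is $1+\dim\operatorname{aff}S$ (zero if $t=0$).

A run consists of at most $J+1$ stretches of vertex steps, separated by visits to Step 2. Every finite segment of such a stretch is a path.

Let $\mathcal L_S$ be the linear span of $S-S$, and put $\pi_i=\prod_{l<i}(1-\alpha_l)$. For a path with $t\ge1$,
$$P_i-P_0=(1-\pi_i)(\bar v_i-P_0)\quad\text{for some }\bar v_i\in\operatorname{conv}S. \tag{3.1}$$

Inequalities of the type (3.2) below have been studied for products of orthogonal projections; see Sakai (1995) and Kirchheim, Kopecká and Müller (2009). Induction on the set of directions used is familiar in that subject. Here the directions $v_i-P_i$ move with the iterate, which requires an additional argument.

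LEMMA 2. *For every path with $t\ge1$, and for $0\le i,l\le t$,*
$$|P_i-P_l|\le C\sqrt\delta, \tag{3.2}$$
$$|\langle\nabla\Phi(P_i),Z\rangle|\le C\sqrt\delta\,|Z|\qquad(Z\in\mathcal L_S), \tag{3.3}$$
$$|g(Y,P_i)|\le C\sqrt\delta\,(1+|Y|)\qquad(Y\in\operatorname{aff}S). \tag{3.4}$$

PROOF. We use induction on the size of $S$. There are at most $|V|$ stages, so the constants may grow at each stage. Inequality (3.2) is trivial for a path with no steps. Assume it for all paths that use fewer than $|S|$ elements.

(i) Fix $v\in S$ and an index $i$. If $v$ is used at a step $l\ge i$, take the first such $l$. The subpath from $P_i$ to $P_l$ omits $v$, so $|P_i-P_l|\le C\sqrt\delta$. Otherwise take the last step $l<i$ that uses $v$. The subpath from $P_{l+1}$ to $P_i$ omits $v$, and $|P_{l+1}-P_l|\le C\sqrt\delta$ by Lemma 1. Again $|P_i-P_l|\le C\sqrt\delta$.

Lemma 1 also gives $0<g(v,P_l)\le C\sqrt\delta$. Since $g$ is Lipschitz,
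$$|g(v,P_i)|\le C\sqrt\delta\qquad(v\in S,\ 0\le i\le t).$$
Now $\langle\nabla\Phi(P_i),v-v'\rangle=g(v',P_i)-g(v,P_i)$. The differences $v-v'$ span $\mathcal L_S$, and there are finitely many sets $S$. This proves (3.3), and (3.4) follows.

(ii) It suffices to prove (3.2) for $Z=P_t-P_0$, since the result can then be applied to subpaths. Let $Q$ be the orthogonal projection onto $\mathcal L_S^\perp$. It is constant on $\operatorname{conv}S$, so (3.1) gives
$$Q(P_i-P_0)=\theta_iQZ,\qquad\theta_i=\frac{1-\pi_i}{1-\pi_t}.$$
The numbers $\theta_i$ are nondecreasing, with $\theta_0=0$ and $\theta_t=1$.

CASE 1. Some $\theta_i$ lies in $[1/3,2/3]$. Put $Y=P_0+\theta_iZ\in F$. Then $Y-P_i\in\mathcal L_S$, so by (B) and (3.3),
$$\Phi(Y)\ge\Phi(P_i)-C\sqrt\delta\,|Y-P_i|+\tfrac\mu2|Y-P_i|^2\ge\Phi(P_t)-C\delta .$$
Strong convexity on the segment from $P_0$ to $P_t$ gives
$$\Phi(Y)\le\Phi(P_0)-\tfrac\mu2\theta_i(1-\theta_i)|Z|^2\le\Phi(P_0)-\tfrac\mu9|Z|^2 .$$
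Hence $|Z|^2\le C\delta$.

CASE 2. No $\theta_i$ lies in $[1/3,2/3]$. Then $\theta_{i+1}-\theta_i>1/3$ for some $i$, and
$$|QZ|\le3|P_{i+1}-P_i|\le C\sqrt\delta .$$
Split $Z$ into $QZ$ and its component in $\mathcal L_S$. By (A), (B) and (3.3),
$$\mu|Z|^2\le\langle\nabla\Phi(P_t)-\nabla\Phi(P_0),Z\rangle\le L|Z|\,|QZ|+C\sqrt\delta\,|Z|\le C\sqrt\delta\,|Z| .$$
This proves (3.2). □

DEFINITION 2. If $S\subset V$ and $\operatorname{conv}S$ meets $F$, let $M_S$ be the minimizer of $\Phi$ on $\operatorname{conv}S$, and put $\varphi_S=\Phi(M_S)$. The finitely many numbers $\varphi_S$ are the *critical values*. The smallest is $\Phi^*$.

LEMMA 3. *There are constants $\bar\pi\in(0,1/2]$ and $\bar\delta>0$ with the following property. If a path has $\pi_t\le\bar\pi$ and $\delta\le\bar\delta$, then $\operatorname{conv}S$ meets $F$ and*
$$0<\Phi(P_0)-\varphi_S\le C\sqrt\delta .$$

PROOF. Assume at first only that $\pi_t\le1/2$. By (3.1) and (3.2), the point $\bar v=\bar v_t$ of $\operatorname{conv}S$ satisfies $|P_0-\bar v|\le C\sqrt\delta$. Each of the finitely many hulls that miss $F$ is at positive distance from $F$. So $\operatorname{conv}S$ meets $F$ if $\bar\delta$ is small. The upper bound now follows from (1.1) and (3.4), with $Y=M_S$.

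Put $R=|P_0-M_S|$. Optimality of $M_S$ gives $\langle\nabla\Phi(M_S),\bar v-M_S\rangle\ge0$. Using (B) and then (3.3), we get
$$\begin{aligned}\mu R^2&\le\langle\nabla\Phi(P_0)-\nabla\Phi(M_S),P_0-\bar v\rangle+\langle\nabla\Phi(P_0),\bar v-M_S\rangle\\&\le C\sqrt\delta\,R+C\sqrt\delta\,(R+\sqrt\delta).\end{aligned}$$
Thus $R\le C\sqrt\delta$. By (3.4) and the Lipschitz property of $g$, we have $|g(v,M_S)|\le C\sqrt\delta$ for $v\in S$. Only finitely many numbers have the form $g(v,M_S)$. After reducing $\bar\delta$, we conclude that
$$g(v,M_S)=0\qquad(v\in S).$$

The affine function $\nu(Y)=g(Y,M_S)$ therefore satisfies $\nu(P_t)=\pi_t\nu(P_0)$. From (1.1) and (A),
$$\varphi_S-\Phi(P_t)\le\nu(P_t),\qquad \nu(P_0)\le\varphi_S-\Phi(P_0)+\tfrac L2R^2\le\varphi_S-\Phi(P_0)+C_1\delta ,$$
where $C_1>0$ does not depend on $\bar\pi$.

Suppose that $\Phi(P_0)\le\varphi_S$, and put $H=\varphi_S-\Phi(P_t)$. Then $H\ge\delta>0$ and $H\ge\varphi_S-\Phi(P_0)$, so
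$$H\le\pi_t\nu(P_0)\le\pi_t(1+C_1)H .$$
This is impossible when $\pi_t\le\bar\pi:=1/(2+C_1)$. □

We now fix $\eta\in(0,1]$ so small that the following two conditions hold.

(a) Distinct critical values differ by more than $\eta$.

(b) Whenever $S\subset V$ and $\operatorname{aff}S$ is a hyperplane of $\operatorname{aff}\mathfrak M$ that misses $M^*$, the affine function $f_S$ on $\operatorname{aff}\mathfrak M$ with $f_S=0$ on $S$ and $f_S(M^*)=1$ is at least $1/2$ on $\{M\in F:\Phi(M)\le\Phi^*+\eta\}$.

Condition (b) can be met because $\frac\mu2|M-M^*|^2\le\Phi(M)-\Phi^*$ on $F$.

The next proof cuts a path into blocks and uses induction on the directions that occur. It follows the pattern used by Güntürk and Thao (2019), who showed that the displacements of relaxed projections onto subspaces, taken in any order, are summable to every positive power under a regularity condition. That conclusion fails for our gaps, which can be of order $1/j$ (Section 4). The block argument is therefore applied only to paths with a very small decrease.

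LEMMA 4. *Let $\varphi$ be a critical value, let $0<\varepsilon\le H\le\eta/2$, and put $\ell=\log(eH/\varepsilon)$. In any path, the number of $\varepsilon$-large steps $i$ with*
$$\varphi+H<\Phi(P_i)\le\varphi+2H \tag{3.5}$$
*is at most $C\ell^{q}/H$. If $\varphi=\Phi^*$, it is at most $C\ell^{\omega}/H$.*

PROOF. Call a path *short* if all its points satisfy (3.5) and its decrease is at most $c_0H^2$. The constant $c_0>0$ is fixed in (i) and (iii). Subpaths of short paths are short.

Divide the interval in (3.5) into at most $C/H$ intervals of length at most $c_0H^2$. The steps starting in any one of these, except possibly the last such step, form a short path. It is therefore enough to show that a short path has at most $C\ell^q$ steps that are $\varepsilon$-large, and at most $C\ell^\omega$ if $\varphi=\Phi^*$.

(i) *A short path stays away from the hull of the set it uses.* By (1.1) and (3.4), if $c_0$ is small then every $Y\in\operatorname{conv}S$ satisfies
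$$\Phi(Y)\ge\Phi(P_0)-C\sqrt{c_0}\,H>\varphi .$$
So either $\operatorname{conv}S$ misses $F$, or $\varphi_S>\varphi+\eta$ by (a). In both cases $\operatorname{conv}S$ is disjoint from the compact set $\{M\in F:\Phi(M)\le\varphi+\eta\}$. There are finitely many pairs $(S,\varphi)$. Hence, for a constant $\rho>0$, every short path satisfies
$$\operatorname{dist}(P_i,\operatorname{conv}S)\ge\rho\qquad(0\le i\le t). \tag{3.6}$$

(ii) *A short path of rank at most $m$, where $m\ge1$, has at most $C\ell^{m-1}$ steps that are $\varepsilon$-large.* By Lemma 1, consecutive steps cannot use the same element of $V$. This settles $m=1$.

Take a short path of rank $m\ge2$. Cut it from the left into blocks, ending each block as soon as the set it uses has affine hull $\operatorname{aff}S$. The last block may be incomplete. A block with its last step removed has rank less than $m$. By induction, each block has at most $C\ell^{m-2}$ steps that are $\varepsilon$-large.

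Let $\tau_b$ be the decrease from the start of block $b$ to $P_t$. Suppose that block $b$ is not the last, and that it ends at $P_i$. As in (3.1),
$$P_t-P_i=\lambda(\bar v-P_i),\qquad 0\le\lambda\le1,\quad\bar v\in\operatorname{conv}S .$$
Inequality (3.2) for the subpath from $P_i$ to $P_t$, together with (3.6), gives $\lambda\le C\sqrt{\tau_{b+1}}$. Inequality (3.4) for block $b$ gives $g(\bar v,P_i)\le C\sqrt{\tau_b-\tau_{b+1}}$. By (1.1),
$$\tau_{b+1}\le\lambda\,g(\bar v,P_i)\le C\sqrt{\tau_{b+1}(\tau_b-\tau_{b+1})}.$$
Thus $\tau_{b+1}\le\beta\tau_b$ for a constant $\beta<1$.

We have $\tau_1\le c_0H^2$, while a block that contains an $\varepsilon$-large step has $\tau_b\ge\kappa\varepsilon^2$. So at most $C\ell$ blocks contain such a step. This completes the induction. Since the rank is at most $q+1$, the first assertion of the lemma follows.

(iii) *If $\varphi=\Phi^*$, a short path with $t\ge1$ has rank at most $q-1$.* Suppose that its rank is at least $q$. We claim that
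$$g(M^*,P_0)\le C\sqrt\delta . \tag{3.7}$$
If $M^*\in\operatorname{aff}S$, this follows from (3.4). Otherwise $\operatorname{aff}S$ is a hyperplane as in (b). Take $v\in S$ and put $f=f_S(P_0)\ge1/2$. The matrix $Y=P_0-f(M^*-v)$ lies in $\operatorname{aff}S$ and has $|Y|\le C$. Also
$$0=g(P_0,P_0)=g(Y,P_0)+f\,[g(M^*,P_0)-g(v,P_0)].$$
So (3.4) again gives (3.7).

By (1.1) and (3.5), $g(M^*,P_0)>H$. This contradicts (3.7) when $c_0$ is small. Together with (ii), it proves the second assertion. □

PROOF OF THEOREM 1. (i) After the last visit to Step 2, Lemma 2 gives $|M_n-M_j|^2\le C(\Delta_j-\Delta_n)$ for $n\ge j$. Hence $\{M_j\}$ is a Cauchy sequence.

For the count, it suffices to show that a path has at most $C/\varepsilon$ steps that are $\varepsilon$-large. For $\varepsilon>1$ this follows from Lemma 1, so let $\varepsilon\le1$. Call the intervals $(\varphi,\varphi+\eta]$, with $\varphi$ critical, the *bands*. Reduce $\bar\delta$ so that the upper bound in Lemma 3 is at most $\eta$. Then a path with $\pi_t\le\bar\pi$, whose initial value lies outside all bands, has decrease greater than $\bar\delta$.

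Consider the $\varepsilon$-large steps whose starting values lie outside all bands. Divide them, in order, into groups of
$$n_\varepsilon=\left\lceil\frac{\log(1/\bar\pi)}{\kappa\varepsilon}\right\rceil$$
steps. Each of these steps has $\alpha_i\ge\kappa\varepsilon$. The subpath from the start of the first step of a full group to the end of its last step therefore has $\prod(1-\alpha_i)\le\bar\pi$, so its decrease exceeds $\bar\delta$. These subpaths have no steps in common. Hence there are at most $\Delta_0/\bar\delta$ full groups, and at most $C/\varepsilon$ steps of this kind.

Next fix a band, and divide it into the layers (3.5) with $H=\eta/2,\eta/4,\dots$. By Lemma 4, the number of $\varepsilon$-large steps starting in layers with $H\ge\varepsilon$ is at most
$$\frac C\varepsilon\sum_{l\ge0}2^{-l}(l+2)^q\le\frac C\varepsilon .$$
The other layers lie in $(\varphi,\varphi+2\varepsilon]$. Each $\varepsilon$-large step lowers $\Phi$ by at least $\kappa\varepsilon^2$, so at most $1+2/(\kappa\varepsilon)$ of them start there. Summing over the finitely many bands proves (i).

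(ii) We may assume $\Delta_n>0$. A visit to Step 3 with $j<n$ and $r_j\ge a$ has $g_j\ge a\Delta_n$. By (i), and since $a\Delta_n\le\Delta_0$,
$$\#\{j<n:r_j\ge a\}\le J+\frac C{a\Delta_n}\le\frac C{a\Delta_n}.$$
Multiply by $a$ and take the supremum.

(iii) Among the iterations $j<n$, at most $J$ visit Step 2. A visit to Step 3 with $\Delta_j>\eta$ has $g_j\ge r\eta$, so by (i) there are at most $C/r$ of these.

Every other iteration has $H<\Delta_j\le2H$ for one of the numbers $H=\eta/2,\eta/4,\dots$ with $2H\ge\Delta_n$, and then $g_j\ge rH$. Apply Lemma 4, with $\varphi=\Phi^*$ and $\varepsilon=rH$, to each of the at most $J+1$ paths. The layer contains at most $CH^{-1}\log^\omega(e/r)$ such iterations. The sum of $H^{-1}$ over these layers is at most $4/\Delta_n$. □

REMARKS. 1. We have
$$\sum_{j<n}r_j^2=\int_0^12a\,\#\{j<n:r_j\ge a\}\,da\le2W_n .$$
So (ii) implies the earlier bound $C/\sum_{j<n}r_j^2$, with a different constant. For $r_j=(j+1)^{-a}$ with $0<a<1$, part (iii) with $r=n^{-a}$ gives $\Delta_n=O(n^{-1}\log^\omega n)$.

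2. Given a tolerance $\varepsilon\le1$, one may accept in Step 3 the first point found with gap at least $\varepsilon$, and stop when there is none. By (i), this rule stops within $C/\varepsilon$ iterations, whatever the order in which the points are examined. The final design has $\Delta_j\le G_j<\varepsilon$.

3. The proof does not use the form $xx^T$ of the elements of $V$. Theorem 1 therefore holds for the Frank–Wolfe method with exact line search on any polytope, under (A) and (B), when the directions point to its vertices.

Without (B), Wu's condition can still be weakened on every finite region.

THEOREM 2. *Suppose that $\mathcal X$ has $N$ points and that* (A) *holds. Put $p=2-2^{-N^2}$. In every run, at most $C\varepsilon^{-p}$ visits to Step 3 have $g_j\ge\varepsilon$. Consequently $\Phi(M_j)$ decreases to $\Phi^*$ whenever*
$$\sup_{0<a\le1}a^p\,\#\{j:r_j\ge a\}=\infty .$$
*This condition holds if $\sum r_j^2=\infty$. It also holds for the square summable sequences $r_j=(j+1)^{-b}$ with $1/2<b<1/p$.*

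PROOF. Paths are as in Definition 1, which does not involve (B). Put $a_0=2$ and $a_m=2^{-m-1}a_{m-1}$. We show by induction that, for $\varepsilon\le1$, a path using at most $m$ elements has at most $C\varepsilon^{-2+a_m}$ steps that are $\varepsilon$-large. The case $m=0$ is trivial.

Take a path using exactly $m$ elements. Cut it into blocks, ending each block as soon as it has used all $m$. The last block may be incomplete. By induction, each block has at most $C\varepsilon^{-2+a_{m-1}}$ steps that are $\varepsilon$-large.

Consider a complete block with decrease $\delta\le1$. List the elements as $z_1,\dots,z_m$ in order of first use within the block, at steps $t_1<\dots<t_m$. Define
$$\gamma_i=\max_{l\le i}g(z_l,P_{t_i})>0,\qquad K_i=\operatorname{conv}\{P_{t_i},z_1,\dots,z_i\}.$$
By (1.1), $\Phi\ge\Phi(P_{t_i})-\gamma_i$ on $K_i$. For $i<m$ the matrix $P_{t_{i+1}}$ lies in $K_i$. A line search from it toward any of $z_1,\dots,z_i$ would therefore lower $\Phi$ by at most $\gamma_i$. The search toward $z_{i+1}$ lowers $\Phi$ by at most $\delta$. By Lemma 1,
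$$\kappa\gamma_1^2\le\delta,\qquad\kappa\gamma_{i+1}^2\le\max(\gamma_i,\delta).$$
Hence $\gamma_m\le C\delta^{2^{-m}}$. From $P_{t_m}$ onward the whole path stays in $K_m$. So the decrease from the start of this block to the end of the path is at most $\delta+\gamma_m\le C\delta^{2^{-m}}$.

Put $\delta_*=\varepsilon^{a_{m-1}/2}$. At most $C/\delta_*$ blocks precede the first complete block with decrease at most $\delta_*$. If there is no such block, the path has at most $C/\delta_*$ blocks in all. The number of $\varepsilon$-large steps is thus at most
$$C\delta_*^{-1}\varepsilon^{-2+a_{m-1}}+C\delta_*^{2^{-m}}\varepsilon^{-2}\le C\varepsilon^{-2+a_m}.$$
This completes the induction.

Since $a_N=2^{1-N(N+3)/2}\ge2^{-N^2}$, the count follows for $\varepsilon\le1$. For $\varepsilon>1$ it follows from Lemma 1. If $\Delta_j\ge\Delta>0$ for all $j$, the count gives
$$\#\{j:r_j\ge a\}\le J+C(a\Delta)^{-p},$$
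so the supremum in the theorem is finite. Finally, a finite supremum implies $\sum r_j^2<\infty$ by the integral in Remark 1, and the claim about $(j+1)^{-b}$ is immediate. □

We do not know the best exponent under (A) alone.

**4. Lower bounds.** That the Frank–Wolfe method can zigzag slowly toward a face has been known since Canon and Cullum (1968). We use an explicit instance of this behavior, with $\Phi(M)=-\log\det M$ and $k\ge2$.

Let $e_1,\dots,e_k$ be the unit vectors. Consider a design with mass $1/T$ at the origin and mass $w_i/T>0$ at $e_i$, where $T=1+\sum w_i$. Put $u_i=T-kw_i$. Then
$$\sum_iu_i=k,\qquad g(e_ie_i^T,M)=T/w_i-k=u_i/w_i .$$
If $u_i>0$, the line search toward $e_i$ makes this gap zero. Its effect is as follows:
$$u_i\text{ becomes }0;\qquad w_i,\ T\text{ and each }u_l\ (l\ne i)\text{ increase by }\frac{u_i}{k-1}. \tag{4.1}$$
If all $u_i$ are nonnegative initially, they remain in $[0,k]$, and $T$ increases by at most 2 per step. If also $T\ge2k$, then
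$$\frac{ku_i}T\le g(e_ie_i^T,M)\le\frac{2ku_i}T\le\frac{2k^2}T . \tag{4.2}$$

In the runs below, every support point has gap at most $\varepsilon_0$. Step 2 is therefore never entered, whatever is proposed in Step 1.

THEOREM 3. *Let $\varepsilon_0>0$, and suppose that $\sup_j(j+1)r_j<\infty$. There are a D-optimal design problem, with $k=2$ and four design points, and a run of Algorithm 1 for which $\lim\Delta_j>0$.*

PROOF. Choose $B\ge1$ with $r_j\le B/(j+1)$ for all $j$, and choose $m\ge\max(1,2/\varepsilon_0)$. Put
$$\gamma=\frac1{4Bm},\qquad z=\Big(\frac{1+\gamma}2\Big)^{1/2}(e_1+e_2),\qquad\mathcal X=\{0,e_1,e_2,z\}.$$
Start from $w_1=m$, $w_2=m+1$, and select $e_1$ and $e_2$ alternately. By (4.1), the selected point has gap $g_j=2/(j+m)\le\varepsilon_0$, and the other unit vector has gap 0. The origin has gap $-2$. Since $M_j$ is diagonal, the gap of $z$ is $2\gamma+(1+\gamma)g_j/2$.

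As $r_j\le Bm\,g_j/2$ and $r_j\le1$,
$$r_j\Big(2\gamma+\frac{1+\gamma}2g_j\Big)\le\frac14g_j+\frac58g_j<g_j .$$
Thus (2.1) holds at every iteration. The matrices $M_j$ tend to $I/2$, where $z$ has gap $2\gamma>0$. So the limit is not optimal. □

COROLLARY 1. *Let $\{r_j\}$ be nonincreasing. Every run of Algorithm 1 converges to the optimal value, for every finite region and every criterion satisfying* (A) *and* (B), *if and only if $\sup_jjr_j=\infty$.*

If an arbitrary sequence has $\sup_nW_n<\infty$, its decreasing rearrangement is covered by Theorem 3. So the condition in Theorem 1(ii) is the weakest sufficient condition that does not depend on the order of the $r_j$. The gaps $g_j=2/(j+m)$ also show that the order $1/\varepsilon$ in Theorem 1(i) is attained.

The next result shows that both terms in Theorem 1(iii) are needed, and that the power of the logarithm is correct.

THEOREM 4. *Let $k\ge2$ and $\varepsilon_0>0$. There are a D-optimal design problem with $k+2$ points and $q=k$, an initial design, and a constant $c>0$ with the following property. For all $r,\varepsilon\in(0,c)$, some run with $r_j\equiv r$ needs at least*
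$$c\left(\frac1r+\frac{\log^{k-2}(1/r)}\varepsilon\right)$$
*iterations to reach $\Delta_n\le\varepsilon$.*

PROOF. Fix $T_0\ge\max(2k,2k^2/\varepsilon_0)$, and put
$$\sigma=(1-1/T_0)^{1/2},\qquad\mathcal X=\{0,\sigma e_1,e_1,\dots,e_k\}.$$
Then $q=k$ and $M^*=I/k$. Let $\xi_0$ have mass $1/k$ at $\sigma e_1$, mass $\sigma^2/k$ at each of $e_2,\dots,e_k$, and the remaining mass $(k-1)/(kT_0)$ at the origin. Thus $M_0=\sigma^2I/k$. It suffices to give one run for each of the two terms. Below, $c'$ denotes a positive constant independent of $r$ and $\varepsilon$.

(i) *The term $1/r$.* Gaps for D-optimality are invariant under nonsingular linear maps of the design points. So (4.1) and (4.2) remain valid with $\sigma e_1$ in place of $e_1$. In this representation $\xi_0$ has $T=kT_0/(k-1)$ and all $u_i\ge0$.

Among $\sigma e_1,e_2,\dots,e_k$, always select a point with the largest $u_i$, which is at least 1. By (4.2), $g_j\ge c'/(j+1)$. Since $G_j$ is bounded, (2.1) holds for all $j\le c'/r$ when $r$ is small. During these iterations the design gives no mass to $e_1$, so $\Delta_j\ge\log\sigma^{-2}>0$. Continue the run in any permitted way.

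(ii) *The logarithmic term.* Step 3 depends on the design only through its information matrix. We may therefore represent $M_0$ on $\{0,e_1,\dots,e_k\}$, with $T=T_0$ and $u_1=\dots=u_k=1$. Along a run that selects only unit vectors,
$$\Delta_j=-\sum_i\log(1-u_i/T)\ge k/T, \tag{4.3}$$
and $G_j\le2k^2/T\le\varepsilon_0$.

Put $\tau=2kr$ and assume $\tau\le1$. At each iteration select the smallest index $i$ with $u_i\ge\tau$. Such an index exists because $\sum u_i=k$, and (4.2) shows that (2.1) holds.

For $1\le m\le k-1$, an *$m$-phase* consists of the steps taken from a given state until $u_1,\dots,u_m$ are all less than $\tau$. It selects only indices $i\le m$. By (4.1), each of its steps lowers $u_1+\dots+u_m$ by $(k-m)u_i/(k-1)$, which is at least the increase in $T$. So a phase is finite and increases $T$ by at most $k$.

We claim that an $m$-phase that starts with $u_m\ge\tau k^{2s}$, where $s\ge0$ is an integer, has at least $\binom s{m-1}$ steps. This is clear if $m=1$ or $s=0$. Otherwise the index $m$ is selected at some time during the phase, and the first time this happens $u_m\ge\tau k^{2s}$. Immediately afterward $u_{m-1}\ge\tau k^{2s-1}$. An $(m-1)$-phase follows, in which $m-1$ is selected, so at its end $u_m\ge\tau k^{2s-2}$. The remaining steps form another $m$-phase. By induction on $s$, the total number of steps is at least
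$$\binom{s-1}{m-2}+\binom{s-1}{m-1}=\binom s{m-1}.$$

The whole run alternates between $(k-1)$-phases and single selections of the index $k$. When $k$ is selected, $u_k\ge k-(k-1)\tau\ge1$. Hence every one of these phases, including the first, starts with $u_{k-1}\ge1/k$. Let $s$ be the largest integer with $\tau k^{2s}\le1/k$. For small $r$, each of these phases has at least
$$D=\binom s{k-2}\ge c'\log^{k-2}(1/r)$$
steps.

A phase and the selection of $k$ that follows it increase $T$ by at most $2k$. After $n$ iterations, therefore,
$$T\le T_0+2k(1+n/D).$$
By (4.3), $\Delta_n\le\varepsilon$ requires $T\ge k/\varepsilon$. For small $\varepsilon$ this gives $n\ge c'D/\varepsilon$. □

**5. Connected design regions.** On a connected region, a point can always be chosen with equality in (2.1). Under the assumptions below, Wu's condition is then necessary as well as sufficient.

THEOREM 5. *Let $\mathcal X$ be compact and connected, assume* (A) *and* (B), *and suppose that $F\cap V=\emptyset$. Let $\xi_0$ give positive mass to $\{x:g(xx^T,M^*)<0\}$. If $\sum r_j^2<\infty$, some run with $\zeta_j\equiv\xi_j$ has $\lim\Delta_j>0$.*

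PROOF. The continuous function $x\mapsto g(xx^T,M_j)$ has mean zero under $\xi_j$ and maximum $G_j$. By connectedness, we can choose $y_j$ with $g_j=r_jG_j$.

Since $F\cap V=\emptyset$, every step has $\alpha_j<1$. So every $\xi_j$ gives positive mass to the set in the statement. As $g(xx^T,M^*)\le0$ on $\mathcal X$, it follows that $g(M_j,M^*)<0$. Thus $M_j\ne M^*$, and $\Delta_j>0$ by (B).

Let $\rho=\operatorname{dist}(F,V)>0$. By (B),
$$\Delta_j-\Delta_{j+1}\le\alpha_jg_j-\tfrac\mu2\alpha_j^2\rho^2\le\frac{r_j^2G_j^2}{2\mu\rho^2}.$$
Lemma 1, applied to a point with gap $G_j$, gives $\kappa G_j^2\le\Delta_j$. Hence
$$\Delta_{j+1}\ge\Big(1-\frac{r_j^2}{2\kappa\mu\rho^2}\Big)\Delta_j .$$
From some index on, these factors are positive and have a positive infinite product. Since every $\Delta_j$ is positive, so is the limit. □

The hypotheses hold, for example, for D-optimal polynomial regression of positive degree on an interval, started from a nonsingular design that has a support point outside the optimal support.
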